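\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dx}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Polling on a circle with a limited number of open batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how many partly served batches a polling server on a circle must be able to carry. Batches arrive in a Poisson stream of rate $\lambda$, and at most $c$ of them may be partly served at any time. Customer locations are independent with any continuous distribution, and the batch size $K$ and the service times have finite second moments. With service load $\rho$ and travel time $\alpha$ per cycle, we prove that the system is stable if $\rho+(\lambda\alpha/c)\,\E[1-1/K]$ is below one, and transient if it is above one. For uniform locations, light-tailed batch service times and large $\alpha$, we also find a range of $c$ in which the system is transient although, with high probability, the limit has no effect for exponentially many cycles.
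\end{abstract}

\section{Introduction}
In a continuous polling system, one server travels around a circle and stops for the customers on her way. The model goes back to Fuhrmann and Cooper \cite{FC} and was analyzed further by Coffman and Gilbert \cite{CG} and Kroese and Schmidt \cite{KS}; see \cite{BB} for a survey of polling. Engels, Adan, Boxma and Resing \cite{E23} added batch arrivals, with the customers of a batch scattered uniformly over the circle, and found the mean batch sojourn time. They treated non-uniform locations in \cite{E25}. The discrete counterpart is studied in \cite{G17}.

The motivating application is milk-run order picking \cite{G19}. A batch is an order, its customers are the requested items, and the server is a picker on a fixed loop. Because she picks every item she meets, she works on many orders at once. If orders are kept apart, each partly picked order occupies a tote on her cart. The polling models above place no limit on the number of totes, and their stability condition is $\rho<1$, whatever the travel time. We ask how many totes are needed. We therefore give the server $c$ totes, and let her pass the customers of new batches while all totes are in use.

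A batch holds its tote for one cycle, minus the gap between the customer at which it is started and the preceding customer of the same batch. Without a limit on the totes, the batch is started at the first customer the server reaches. For uniform locations the omitted gap is then length-biased, with mean $2/(K+1)$ for a batch of size $K$. With a limit, the starting point depends on where totes become free, and this depends in turn on where earlier batches were started. The capacity used by a batch is thus determined by the dynamics.

Two lines of earlier work are close to this problem. Storm, Kager, Mandjes and Borst \cite{SKMB} determine the stability region of a ring of moving cells, in which a vehicle enters when an empty cell passes. Cells are comparable to totes, but there the entry point of a vehicle is part of the input. Rolla and Sidoravicius \cite{RS} prove stability of the greedy server on a circle, where, as here, the path of the server and the waiting customers shape each other. From their paper and from \cite{FRS} we take the idea of revealing customers only when the server finds them. Neither model has batches that can be started at several places, and we know of no earlier stability result for that situation.

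Our main contribution is Theorem \ref{thm:main}. For independent, continuously distributed locations and under second moment assumptions, the system is stable if
\begin{equation}\label{eq:rhoc}
\rho_c:=\rho+\frac{\lambda\alpha}{c}\,\E\Big[1-\frac1K\Big]
\end{equation}
is below one, and transient if it is above one. We do not settle the case $\rho_c=1$. The location distribution does not appear in \eqref{eq:rhoc}, because congestion removes the length bias and the $K$ gaps of a batch always add up to one. Our second contribution, Theorem \ref{thm:meta}, shows that this change of regime can stay hidden. For uniform locations, light tails and long travel times, a cart that is too small can suffice for exponentially many cycles.

Section \ref{sec:model} describes the model, and Section \ref{sec:work} gives a balance equation for the work in the system. The stability condition is proved in Section \ref{sec:stab}. Section \ref{sec:large} concerns large carts.

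\section{Model description and preliminaries}\label{sec:model}
Batches arrive at a circle of circumference $1$ in a Poisson stream of rate $\lambda>0$. The batch size $K\geq1$ has probabilities $p_j$, generating function $\tilde K$ and mean $\kappa$. Customer locations have a common distribution $\pi$ without atoms, and service times are distributed as $B$. All these variables are independent, and $\E[K^2]$ and $\E[B^2]$ are finite. We put $\rho=\lambda\kappa\E[B]$. When she is not serving, the server moves in a fixed direction at speed $1/\alpha$, where $\alpha>0$.

A batch is \emph{open} from the start of its first service to the end of its last service. The server serves every customer of an open batch that she meets. She serves a customer of an unopened batch, and so opens that batch, if and only if fewer than $c$ batches are open. Here $c\geq1$ is an integer. The model of \cite{E23} has $c=\infty$ and uniform $\pi$.

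A batch of size at least two is called \emph{proper}. Without proper batches the limit plays no role, so we assume that $k:=\min\{j\geq2:p_j>0\}$ exists. A proper batch holds a tote from its \emph{opening point} $x$ to its \emph{closing point} $y$, which is the last of its other locations as seen from $x$. Its \emph{gap} $g$ is the forward distance from $y$ to $x$, so the tote is held over a distance $1-g$. A batch of size one has $g=1$. It needs a free tote but holds it over no distance, and we regard that tote as remaining free. The \emph{$\pi$-distance} of two points is the smaller of the $\pi$-measures of the two arcs joining them.

\begin{definition}
The system starts empty with the server at $0$. Let $\Theta$ be the first positive time at which this state recurs; such times are regeneration epochs. The system is \emph{stable} if $\E[\Theta]<\infty$ and \emph{transient} if $\PP(\Theta=\infty)>0$.
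\end{definition}

\begin{definition}
The server \emph{searches} the closed arcs that she travels with at least one free tote. We write $A(s,t)$ for the set of locations not searched during $[s,t]$, and $a(s,t)=\pi(A(s,t))$.
\end{definition}

The function $a(s,t)$ is continuous, nondecreasing in $s$ and nonincreasing in $t$. Almost surely, a batch that arrived at time $\tau$ is unopened at time $t$ exactly when all its locations lie in $A(\tau,t)$.

We view the input as a Poisson process with intensity $Q$, each point of which lists the arrival time, locations and service times of a batch. Let $Z_t$ be the set of possible batches with an arrival time $\tau\leq t$ and a location outside $A(\tau,t)$. Let $\F_t$ be generated by the complete data of the batches opened by time $t$. These data determine the path of the server up to time $t$, and hence $Z_t$.

\begin{lemma}\label{lem:explore}
For a bounded stopping time $u$, given $\F_u$, the batches outside $Z_u$ form a Poisson process with intensity $Q$ restricted to the complement of $Z_u$. The point process of opened batches has the continuous compensator $Q(\,\cdot\cap Z_t)$. Explicitly, when the server searches $\dx x$ at time $u$, a batch of size $j$ with arrival time in $\dx\tau$ is opened with intensity
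\begin{equation}\label{eq:intensity}
\lambda jp_j\,a(\tau,u)^{j-1}\,\one\{x\in A(\tau,u-)\}\,\dx\tau\,\pi(\dx x),
\end{equation}
and its other $j-1$ locations are independent with distribution $\pi(\,\cdot\mid A(\tau,u))$.
\end{lemma}
\begin{proof}
Given the history at an opening, $Z_t$ grows deterministically, and continuously in $Q$-measure, until it meets the next input point. A Poisson process has independent restrictions to disjoint sets. The hazard of meeting a point is therefore the $Q$-mass being added, and the process outside the explored set is unchanged in law. Now use induction on the openings, of which there are finitely many in bounded time. The mass added by searching $\dx x$ is \eqref{eq:intensity}.
\end{proof}

In particular, the sum of a square integrable function $f$ over the batches opened by time $t$, minus $\int_{Z_t}f\,\dx Q$, is a martingale with predictable variation $\int_{Z_t}f^2\,\dx Q$. The number $N_t$ of openings by time $t$ has compensator $Q(Z_t)\leq\lambda t$.

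\section{The amount of work in the system}\label{sec:work}
We charge $\alpha/c$ time units for carrying one tote over a unit distance. The \emph{nominal work} $w$ of a batch is its total service time plus $(\alpha/c)(1-1/K)$. Thus $\lambda\E[w]=\rho_c$ and $\E[w^2]<\infty$. We use the following quantities.
\begin{itemize}
\item $W_t$ is the nominal work that has arrived by time $t$.
\item $U_t$ is the remaining service time of the open batches, plus $\alpha/c$ times the sum of their remaining holding distances. The second part is at most $\alpha$.
\item $X_t$ is $U_t$ plus the nominal work of the unopened batches present at time $t$.
\item $V_t$ is the conditional mean of $X_t-U_t$ given $\F_t$.
\item $M_t$ is the nominal work of the batches opened by time $t$, minus $\int_{Z_t}w\,\dx Q$.
\end{itemize}
By Lemma \ref{lem:explore}, $M_t$ is a martingale, and
\begin{equation}\label{eq:V}
V_t=\lambda\int_0^t\sum_{j\geq1}p_j\,\E[w\mid K=j]\,a(\tau,t)^j\,\dx\tau\leq\rho_c\int_0^ta(\tau,t)\,\dx\tau.
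\end{equation}
Finally, let $I_t$ be the distance that totes have been carried while free, summed over the totes, and put
\[
R_t=\frac{\alpha}{c}\Big(I_t-\sum_{\text{batches opened by }t}(g-1/K)\Big).
\]
Batches of size one contribute zero to this sum.

\begin{lemma}\label{lem:balance}
For all $t\geq0$,
\[
X_t=W_t-t+R_t,\qquad V_t=(\rho_c-1)t+R_t+M_t-U_t.
\]
\end{lemma}
\begin{proof}
Time is spent on services, on carrying occupied totes and on carrying free totes. Hence
\[
t=\sum_{\text{opened}}\Big(\text{total service time}+\frac\alpha c(1-g)\Big)-U_t+\frac\alpha cI_t
=\sum_{\text{opened}}w-U_t+R_t.
\]
Substitute this in $X_t=W_t-\sum_{\text{opened}}w+U_t$ and in $V_t=\rho_ct-\int_{Z_t}w\,\dx Q$.
\end{proof}

The lemma identifies $\rho_c$ as the load, provided that $R_t$ has almost no drift when the system is congested.

\section{The stability condition}\label{sec:stab}
The proof has five steps. \textbf{Step 1} studies one tote in a frozen environment, where the omitted gap has mean $1/K$. \textbf{Step 2} couples the congested system to this chain, and so bounds the changes of $R_t$. For $\rho_c<1$, \textbf{Step 3} deduces that most of the circle is typically searched in a long time window, and \textbf{Step 4} extends this to the whole circle. \textbf{Step 5} proves the theorem.

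Throughout, $m\geq2$ is an integer and $L>\max(1,\alpha)$. Both are chosen in Step 2. We put
\[
\eta=m^{-1/k},\qquad\gamma=\frac{p_k}{\kappa}\Big(\frac\eta8\Big)^{k-1}.
\]
Note that $m\eta^k=1$, while $m\gamma\to\infty$ as $m\to\infty$.

\begin{definition}
A time $u$ is \emph{congested} if $u\geq L$ and $a(u-L,u)>\eta$. The opening at time $u$ of a proper batch that arrived at time $\tau$ is \emph{late} if $a(\tau,u)\leq\eta$.
\end{definition}

Let $D_t$ count the late openings by time $t$. For each arrival time $\tau$, a batch can only be opened late if all its locations lie in $A(\tau,u_\tau)$, where $u_\tau$ is the first time with $a(\tau,u_\tau)\leq\eta$. So the compensator of $D_t$ is at most
\begin{equation}\label{eq:late}
\lambda t\sum_{j\geq2}p_j\eta^j\leq\lambda t/m.
\end{equation}

\subsection{Step 1: A frozen Markov chain}
Following \eqref{eq:intensity}, we \emph{complete} a point $x$ in a set $A$ as follows. Choose $j\geq2$ with probability proportional to $jp_j\pi(A)^{j-1}$, and add $j-1$ independent points with distribution $\pi(\,\cdot\mid A)$. Let $P_{A,x}$ be the law of the last added point as seen from $x$.

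\begin{lemma}\label{lem:overlap}
\textup{(i)} If $\pi(A)\geq\eta$, the mean number of added points in a set $F$ is at most $C_\eta\pi(F\cap A)$, where $C_\eta=\E[K^2]/(p_k\eta^{k-1})$.

\textup{(ii)} If $\pi(A\cap A')\geq\eta/2$, then $P_{A,x}$ and $P_{A',x'}$ are at total variation distance at most $1-\gamma$, for all $x,x'$.
\end{lemma}
\begin{proof}
With $s=\pi(A)$, the mean in (i) equals
\[
\pi(F\cap A)\,\frac{\sum_{j\geq2}j(j-1)p_js^{j-2}}{\sum_{j\geq2}jp_js^{j-1}},
\]
which gives the bound. For (ii), the smallest size $j=k$ has probability at least $p_k/\kappa$. Given this size, the $\pi$-density of the last point at $y\in A\cap A'$ is
\[
(k-1)\,\pi\big(A\cap(x,y)\big)^{k-2}s^{1-k}\geq\pi\big(A\cap A'\cap(x,y)\big)^{k-2}.
\]
This is at least $(\eta/8)^{k-2}$ outside a part of $A\cap A'$ of measure $\eta/8$. The same holds for $(A',x')$, so both lower bounds hold on a common set of measure at least $\eta/4$.
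\end{proof}

Fix a congested time $\sigma$ and the history up to $\sigma$. Let $\tau_0=\min\{\tau\geq0:a(\tau,\sigma)\geq\eta\}$, so that $\tau_0\leq\sigma-L$. Let $\nu$ be the intensity of the proper batches that arrived in $[\tau_0,\sigma-\sqrt L]$ and are unopened at time $\sigma$. Their locations lie in $A_*:=A(\sigma-\sqrt L,\sigma)$ and have intensity
\begin{equation}\label{eq:mu}
\mu(\dx x)=\lambda\int_{\tau_0}^{\sigma-\sqrt L}\sum_{j\geq2}jp_j\,a(\tau,\sigma)^{j-1}\one\{x\in A(\tau,\sigma)\}\,\dx\tau\,\pi(\dx x).
\end{equation}
The total mass satisfies $|\mu|\geq\lambda p_k\eta^k(L-\sqrt L)$.

A \emph{frozen step} from a point $y$ has two parts.
\begin{itemize}
\item Search forward from $y$, for more than one cycle if necessary, until the $\mu$-mass passed equals an independent exponential variable of mean one. Call the end point $x$.
\item Choose $\tau$ with density proportional to the integrand in \eqref{eq:mu}, and complete $x$ in $A(\tau,\sigma)$. The closing point of the resulting batch is the new state.
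\end{itemize}
Let $\psi_n$ be the value of $g-1/K$ for the batch of step $n$. For batches of size two, the second part is a slice sampling move \cite{Neal}.

\begin{lemma}\label{lem:frozen}
The law $\mu/|\mu|$ is invariant for the frozen chain. In the stationary chain, the mean length of a search is $1/|\mu|$, both in arc length and in $\pi$-measure, and
\[
\E\Big[\max_{n\leq m}|\psi_1+\dots+\psi_n|\Big]\leq5m(m\gamma)^{-1/4}.
\]
\end{lemma}
\begin{proof}
In the coordinate $\mu([0,y])$, taken modulo $|\mu|$, the search is an independent rotation. So if $y$ has law $\mu/|\mu|$, then so has $x$. Extend $\mu$ periodically to the line. The search passes a given point $z$ on average
\[
|\mu|^{-1}\int_{-\infty}^ze^{-\mu((y,z))}\mu(\dx y)=|\mu|^{-1}
\]
times, which gives both mean lengths.

The joint law of the batch $\omega$ and its opening point is $|\mu|^{-1}\nu(\dx\omega)\sum_{x\in\omega}\delta_x$. Given the batch, the opening point is thus uniform among its locations. The closing point is the predecessor of the opening point in the batch, so it is uniform among them too. This proves invariance. Since the gaps of a batch sum to one, it also gives $\E[\psi_n]=0$.

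All sets used in a frozen step contain $A(\tau_0,\sigma)$. By Lemma \ref{lem:overlap}(ii) and convexity, any two transition laws are at distance at most $1-\gamma$. As $|\psi_n|\leq1$, it follows that $|\E[\psi_i\psi_n]|\leq2(1-\gamma)^{n-i-1}$ for $i<n$. A sum of $r$ consecutive terms therefore has variance at most $5r/\gamma$. Splitting the terms into groups of $r$, we bound the mean maximum by $r+m\sqrt{5/(r\gamma)}$. If $m\gamma\geq1$, take $r=\lceil\sqrt{m/\gamma}\,\rceil$. Otherwise the claimed bound exceeds $m$ and is trivial.
\end{proof}

\subsection{Step 2: Coupling with the congested system}
The \emph{block} starting at a stopping time $\sigma$ ends at $\sigma'$, the earliest of three times: $\sigma+m$, the $m$-th opening of a proper batch after $\sigma$, and the first late opening after $\sigma$. The continuous part of $R$ grows at rate at most one, and its jumps are at most $\alpha$ in size. Hence $R$ varies by at most $(1+\alpha)m$ in any block.

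\begin{proposition}\label{prop:block}
For every $\varepsilon>0$ one can choose $m$ and $L$, with $\eta\leq\varepsilon$, such that for every bounded stopping time $\sigma$,
\[
\E\Big[\sup_{\sigma\leq u\leq\sigma'}|R_u-R_\sigma|\ \Big|\ \F_\sigma\Big]\leq\varepsilon m\qquad\text{on the event that $\sigma$ is congested.}
\]
\end{proposition}
\begin{proof}
Condition on $\F_\sigma$ and fix $m$. In this proof $o(1)$ refers to $L\to\infty$, uniformly in the history. Put $\xi=L^{-3/4}$ and $\theta=L^{-1/(4k)}$, and assume $\theta<\eta/2$. We put each newly opened proper batch in the free tote that was freed most recently. This convention does not affect $R$.

\emph{Failures.} Let $S_u$ be the set searched during $[\sigma,u]$. We mark the position of the server at time $\sigma$ and the closing points of the batches open at that time. Whenever a proper batch is opened in the block, we also mark its closing point. There are at most $m+c+1$ marks, and $S_u$ is a union of arcs that start at marks. A \emph{failure} occurs at a time $u$ in the block if
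\begin{itemize}
\item[(F1)] $\pi(S_u\cap A_*)$ reaches $\theta$; or
\item[(F2)] an opening that is not late creates a mark in $S_u\cap A_*$, or within $\pi$-distance $\xi$ of an earlier mark.
\end{itemize}
If (F1) occurs, $Z_u\setminus Z_\sigma$ contains all possible batches of size $k$ with arrival time in $[\sigma-\sqrt L,\sigma]$ and all locations in $S_u\cap A_*$. These have mass $\lambda\sqrt L\,p_k\theta^k=\lambda p_kL^{1/4}$. The compensator of the proper openings has mean increase at most $m$ over the block. By Markov's inequality, (F1) has probability $o(1)$. By Lemma \ref{lem:overlap}(i), the probability that (F2) occurs first is at most $mC_\eta(\theta+2(m+c+1)\xi)=o(1)$.

Let $\sigma''$ be the minimum of $\sigma'$ and the first failure time. Since $\pi(A_*)>\theta$, no tote is free for a full cycle during $[\sigma,\sigma'']$.

\emph{Construction of the coupling.} Fix a tote. Its first step starts at the first time from $\sigma$ onwards at which it is free. A new step starts whenever it is freed again. The \emph{outcome} of a step is the next batch put in this tote, together with its opening point, provided that this opening is not late and happens by time $\sigma''$. Otherwise the outcome is a symbol $\dagger$, and we stop following the tote.

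Start a frozen chain from an independent point with law $\mu/|\mu|$. At the start of each step of the tote, we choose a coupling between the conditional law of the outcome and the law of the next frozen step. We then sample the frozen step from this coupling, given the outcome, with independent extra randomness. The frozen chain so constructed is stationary, and its past gives no information on unopened batches beyond the current history. When we stop coupling, it continues independently. The coupling has two phases.

\emph{First phase.} This phase lasts until the two closing points agree or the outcome is $\dagger$. By Lemma \ref{lem:explore}, given that the outcome is not $\dagger$, its closing point has a mixture of laws $P_{A(\tau,u),x}$ with $u\leq\sigma''$. Moreover $\tau\geq\tau_0$, since the opening is not late. Each such set $A(\tau,u)$, and each set used by the frozen chain, contains $A(\tau_0,\sigma)\setminus S_u$. This set has measure at least $\eta-\theta>\eta/2$. By Lemma \ref{lem:overlap}(ii), we can couple so that each step ends the phase with conditional probability at least $\gamma$. The mean number of steps in this phase is at most $1/\gamma$.

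\emph{Second phase.} Now we try to make entire steps agree. Suppose that the tote is freed at a time $u<\sigma''$ at a point $y$ that is also the state of the frozen chain. Then $y\in A_*$. Let $\Gamma$ be the shortest arc $(y,y']$ of $\pi$-measure $\xi$.

As there has been no failure, $\Gamma$ contains no mark. Also, $y$ had not been searched in this block when it was marked, and the server has not passed it since. Every arc of $S_u$ starts at a mark, so $\Gamma\cap S_u=\emptyset$. No other tote is freed in $\Gamma$ before the next proper opening. Hence, if that opening is in $\Gamma$, the batch goes into our tote.

Opening a proper batch that arrived before $\tau_0$ or after $\sigma+m$ leads to $\dagger$. The probability that some unopened batch with arrival time in $(\sigma-\sqrt L,\sigma+m]$ has a location in $\Gamma$ is at most $\lambda\kappa(\sqrt L+m)\xi$. The remaining unopened proper batches form a Poisson process, whose intensity is $\nu$ restricted to batches avoiding $S_u$.

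Consider a possible batch $\omega$ with one location $x\in\Gamma$ and no other location in $S_u\cup\Gamma$. The probability that the first of the remaining batches along $\Gamma$ lies in $\dx\omega$ is at least
\[
e^{-\mu((y,x))}\,\nu(\dx\omega),
\]
because the mass of the batches meeting $(y,x)$ is at most $\mu((y,x))$. The displayed expression is exactly the probability that the frozen step produces $\dx\omega$ without its search leaving $\Gamma$. By Lemma \ref{lem:overlap}(i), we can therefore couple so that the outcome is either $\dagger$ or equal to the frozen step, except with probability at most
\[
\PP(\text{the frozen search leaves }\Gamma\mid y)+C_\eta(\theta+\xi)+\lambda\kappa(\sqrt L+m)\xi.
\]
By stationarity and Lemma \ref{lem:frozen}, the first term has mean at most $1/(\xi|\mu|)=o(1)$. The other terms are also $o(1)$. There are at most $m$ outcomes other than $\dagger$, so a disagreement in this phase has probability $o(1)$. If one occurs, we stop coupling.

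\emph{Conclusion.} Suppose that there is no failure and no disagreement, and measure the contribution of the tote to $R$ in units of $\alpha/c$. Each step of the first phase, and the final step, contributes at most $2$ in absolute value. At any time, the other steps together contribute at most the total length of the first $m$ frozen searches plus $2\max_{n\leq m}|\psi_1+\dots+\psi_n|$. On the exceptional event we use the bound $(1+\alpha)m$. Summing over the $c$ totes, the expectation in the proposition is at most
\[
\alpha\Big(\frac2\gamma+2+\frac m{|\mu|}+10m(m\gamma)^{-1/4}\Big)+o(1).
\]
Since $m\gamma\to\infty$, this is below $\varepsilon m$ if we first take $m$ large and then $L$ large.
\end{proof}

Divide the time axis into consecutive blocks, with starting times $0=\sigma_0<\sigma_1<\cdots$. Let $Y_n$ be the supremum in Proposition \ref{prop:block} for the block starting at $\sigma_n$ if $\sigma_n$ is congested, and zero otherwise. Put $Y(t)=\sum_{n:\sigma_n\leq t}Y_n$. If all times in $[s,t)$ are congested, then
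\begin{equation}\label{eq:R}
|R_t-R_s|\leq(1+\alpha)m+Y(t)-Y(s).
\end{equation}
At most $1+(t+N_t)/m+D_t$ blocks start by time $t$. The proposition and \eqref{eq:late} thus give
\begin{equation}\label{eq:EY}
\E[Y(t)]\leq\varepsilon m+\varepsilon(1+2\lambda)t.
\end{equation}

\subsection{Step 3: Most of the circle is searched}
We do not yet know that time averages converge. We therefore fix a free ultrafilter on the positive integers, and write $\av{f(t)}$ for the limit of $n^{-1}\int_0^nf(t)\,\dx t$ along it. This operation is linear and monotone on functions with bounded averages, and shift invariant on bounded functions. For events depending on $t$, we call $\av{\PP(\cdot)}$ the \emph{averaged probability}. Put $\bar a(\ell)=\av{\E[a(t,t+\ell)]}$.

\begin{lemma}\label{lem:most}
If $\rho_c<1$, then $\bar a(\ell)\to0$ as $\ell\to\infty$.
\end{lemma}
\begin{proof}
Fix $\varepsilon>0$, and take $m$ and $L$ from Proposition \ref{prop:block}. The function $q(\ell)=\av{\PP(a(t,t+\ell)>\eta)}$ decreases to a limit $q$. For $T\geq\ell$ and $t\geq L$, let $\mathcal E_t=\{a(t-L,t+T)>\eta\}$. On this event all times in $[t,t+T]$ are congested. Lemma \ref{lem:balance} and \eqref{eq:R} give
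\[
\E[X_{t+T}-X_t;\mathcal E_t]\leq-(1-\rho_c)T\,\PP(\mathcal E_t)+\E[Y(t+T)-Y(t)]+(1+\alpha)m+\sqrt{\lambda T\E[w^2]}.
\]

Next consider the batches arriving in $(t,t+T]$. Let $w_{\max}$ be their largest nominal work, and let $X'$ be the nominal work of those still unopened at $t+T$. The service requirements of all earlier batches are already counted in $X_t$, so
\[
X_{t+T}-X_t\leq X'+c\,w_{\max}+\alpha.
\]
Here $\E[w_{\max}]\leq\sqrt{\lambda T\E[w^2]}$, and as in \eqref{eq:V},
\[
\E[X'\mid\F_{t+T}]\leq\int_t^{t+T}a(\tau,t+T)\,\dx\tau\leq\ell+\eta T+T\,\one\{a(t+T-\ell,t+T)>\eta\}.
\]
We use this bound on the complement of $\mathcal E_t$, which belongs to $\F_{t+T}$. The event in the indicator contains $\mathcal E_t$, and the difference of the two has averaged probability $q(\ell)-q(T+L)$.

As $X_t\geq0$, the time averages of $\E[X_{t+T}-X_t]$ have a nonnegative lower limit. Adding the two bounds, dividing by $T$ and using \eqref{eq:EY}, we find
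\[
0\leq-(1-\rho_c)q(T+L)+(1+2\lambda)\varepsilon+\eta+q(\ell)-q(T+L)+O(T^{-1/2}).
\]
Let $T\to\infty$ and then $\ell\to\infty$. This gives $q\leq(2+2\lambda)\varepsilon/(1-\rho_c)$. Finally $\lim_\ell\bar a(\ell)\leq\eta+q$, where $\eta\leq\varepsilon$ and $\varepsilon$ is arbitrary.
\end{proof}

\subsection{Step 4: The whole circle is searched}
Lemma \ref{lem:most} still allows batches to accumulate in a small set that free totes never cross. We exclude this by showing that, just before such an obstacle, totes would be freed faster than they could be filled.

\begin{proposition}\label{prop:all}
If $\rho_c<1$, there is a $T$ for which $A(t,t+T)=\emptyset$ has averaged probability at least $1/2$.
\end{proposition}
\begin{proof}
We call $(t,t+T]$ the window. In this proof $o(T)$ denotes a random variable $\Delta$ with $\av{\E|\Delta|}/T\to0$ as $T\to\infty$. We begin with two such error terms.

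First, the number of batches that arrive before $t$ and are opened in the window is $o(T)$. Indeed, by Lemma \ref{lem:explore}, batches that are still unopened at age $\ell$ arrive at mean rate $\lambda\E[\tilde K(a(\tau,\tau+\ell))]\leq\lambda\E[a(\tau,\tau+\ell)]$ at time $\tau$. Each is counted for a set of $t$ of length at most $T$. Any other counted batch arrived in $[t-\ell,t]$. The averaged mean is thus at most $\lambda T\bar a(\ell)+\lambda\ell$ for every $\ell$, and Lemma \ref{lem:most} applies.

Second, each count of openings used below differs from its compensator by $o(T)$. The second moment of the difference is at most $\E[N_{t+T}-N_t]$, whose average is at most $\lambda T$.

Let $\Lambda(F)$ be the $\pi$-measure searched within a set $F$ during the window, counted with multiplicity. Choose $\ell_1$ with $\bar a(\ell_1)\leq1/16$, put $\beta=1/(2\ell_1)$, and let $T\geq\alpha$ be a multiple of $\ell_1$. Split the window into intervals of length $\ell_1$ and apply Markov's inequality to the mean of their values of $a$. This shows that
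\begin{equation}\label{eq:good1}
\Lambda(\text{circle})\geq\beta T
\end{equation}
has averaged probability at least $7/8$.

Put $\delta=\min(1/8,\alpha\beta/12)$. Choose $h>0$ such that every arc of length $h/\alpha$ has $\pi$-measure at most $\delta$, and assume $t\geq h$. Divide the circle into arcs of equal $\pi$-measure $\xi\leq\delta$, with $\xi$ to be chosen below. For one of these arcs $J$, let $J'$ be the union of $J$ and the next arc. Among the proper batches opened in the window, let $N^{\mathrm{cl}}(J)$ count those with closing point in $J$, and $N^{\mathrm{op}}(J')$ those with opening point in $J'$.

Suppose that some point $z\in J'\setminus J$ is not searched in the window. A tote freed in $J$ must then be filled before it reaches $z$, unless the window ends first. Setting aside the last batch of each tote, we get
\begin{equation}\label{eq:flow}
N^{\mathrm{cl}}(J)\leq N^{\mathrm{op}}(J')+c.
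\end{equation}

\emph{Lower bound on the left side.} Let the server search a point $x$ at $\pi$-distance more than $\delta$ from $J$. She has not visited the arc from $x$ to the end of $J$ during the last $h$ time units. Consider batches of size $k$ that arrived in that period, with one location at $x$, one in $J$ and the others in between. By \eqref{eq:intensity}, they are opened with intensity at least $\lambda hp_k\delta^{k-2}\xi\,\pi(\dx x)$.

The excluded points $x$ have measure at most $3\delta$, and each is passed at most $2T/\alpha$ times. They contribute at most $\beta T/2$ to $\Lambda$. So under \eqref{eq:good1},
\begin{equation}\label{eq:lower}
N^{\mathrm{cl}}(J)\geq3b\xi T-o(T),\qquad b:=\lambda hp_k\delta^{k-2}\beta/6.
\end{equation}
The constant $b$ does not depend on $\xi$.

\emph{Upper bound on the right side.} Up to $o(T)$, we need only count batches arriving in the window. In \eqref{eq:intensity} use $\sum_{j\geq2}jp_ja^{j-1}\leq\kappa a$, and separate the openings at age at most $\ell$ from the others. For each arrival time, a location contributes only when it is first searched. This gives
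\[
N^{\mathrm{op}}(J')\leq\lambda\kappa\ell\,\Lambda(J')+2\lambda\kappa\xi\int_t^{t+T}a(\tau,\tau+\ell)\,\dx\tau+o(T).
\]
A maximal stretch of searching that meets $J'$ cannot pass $z$. It therefore has an end point in $J'$, and it adds at most $2\xi$ to $\Lambda(J')$. With at most $c+2$ exceptions, these end points are opening or closing points of batches opened in the window. Their number is at most the number of customers arriving in $J'$ during the window plus $o(T)$, that is, $2\lambda\kappa\xi T+o(T)$. Hence $\Lambda(J')\leq4\lambda\kappa\xi^2T+o(T)$.

By Lemma \ref{lem:most}, we can choose $\ell$ such that
\begin{equation}\label{eq:good2}
2\lambda\kappa\int_t^{t+T}a(\tau,\tau+\ell)\,\dx\tau\leq bT
\end{equation}
has averaged probability at least $7/8$ for every $T$. Then choose $\xi$ with $4\lambda^2\kappa^2\ell\xi\leq b$. Under \eqref{eq:good2}, we obtain $N^{\mathrm{op}}(J')\leq2b\xi T+o(T)$.

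Together with \eqref{eq:flow} and \eqref{eq:lower}, this gives $b\xi T\leq o(T)$. That event has vanishing averaged probability as $T\to\infty$. There are finitely many arcs $J$, so the averaged probability that some point is not searched has upper limit at most $1/8+1/8$.
\end{proof}

\subsection{Step 5: Determination of the stability condition}

\begin{theorem}\label{thm:main}
Consider the model of Section \ref{sec:model}, with any atomless location distribution $\pi$ and with $\E[K^2],\E[B^2]<\infty$. Let
\[
\rho_c=\lambda\E[K]\E[B]+\frac{\lambda\alpha}{c}\,\E\Big[1-\frac1K\Big].
\]
\textup{(i)} If $\rho_c<1$, the system is stable.

\textup{(ii)} If $\rho_c>1$, the system is transient, and with positive probability the number of waiting batches grows linearly in time.
\end{theorem}
\begin{proof}[Proof of (i)]
Take $T$ from Proposition \ref{prop:all}. If $A(t,t+T)=\emptyset$, then every batch present at $t+T$ either arrived or was opened in $(t,t+T]$. The number and the total service time of such batches have finite averaged means. Hence there is an $r$ such that, with averaged probability at least $1/4$, the system at time $t+T$ contains at most $r$ batches and at most $r$ units of service.

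Without further arrivals, at least one batch is completed in every two cycles until none is left. A regeneration then occurs within time $r'=r+\alpha(2r+1)$. Independently of the past, there are no arrivals in this period with probability $e^{-\lambda r'}$. So a regeneration in $[t+T,t+T+r']$ has positive averaged probability. If $\E[\Theta]$ were infinite, the elementary renewal theorem would make this averaged probability zero.
\end{proof}

\begin{proof}[Proof of (ii)]
We first show that, for every $t_0$,
\begin{equation}\label{eq:start}
\PP\big(a(0,t_0)\geq1/2\big)>0.
\end{equation}
Choose $d>0$ such that arcs of length $2d$ have $\pi$-measure at most $1/4$. Suppose that all batches arriving by $t_0$ arrive before time $\alpha d$, and that each has two locations more than $d$ apart in both directions. Each then holds a tote over a distance at least $d$, so at most $n_0=c(1+t_0/(\alpha d))$ are opened by $t_0$.

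Divide the circle into arcs of equal $\pi$-measure at most $1/(8(n_0+1))$. Require also that each arc contains locations of more than $n_0$ of these batches. The requirements together have positive probability. Between times $\alpha d$ and $t_0$ there are at most $n_0+1$ stretches of searching, and none covers one of the arcs. They cover $\pi$-measure at most $1/4$ in total, and so does the travel before time $\alpha d$. This proves \eqref{eq:start}.

Put $\delta=\min(\rho_c-1,\ \lambda p_k2^{-k-1}\alpha/c)$. On the event in \eqref{eq:start}, equation \eqref{eq:V} gives $V_{t_0}\geq\delta t_0$. Let $C_1=4+8\lambda+2c$, choose $\varepsilon$ with $(C_1+\rho_c)\varepsilon\leq\delta/2$, and take $m$ and $L$ from Proposition \ref{prop:block}.

For large $t_0$, the following bounds hold together with conditional probability at least $1/2$, given $\F_{t_0}$. For all $t\geq t_0$,
\begin{equation}\label{eq:mart}
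|M_t-M_{t_0}|\leq\varepsilon t,\qquad N_t-N_{t_0}\leq2\lambda t,\qquad D_t-D_{t_0}\leq2\lambda t/m;
\end{equation}
and for all $n$, the $Y_i$ of the first $n$ blocks starting after $t_0$ sum to at most $2\varepsilon mn+\varepsilon t_0$. Indeed, the three martingales behind \eqref{eq:mart} have predictable variation bounded by a constant times $t$. Doob's inequality, applied for $t\in[2^it_0,2^{i+1}t_0]$ and summed over $i\geq0$, gives a failure probability $O(1/t_0)$. The $Y_i$ are bounded and have conditional means at most $\varepsilon m$. Azuma's inequality, summed over $n$, shows that the last bound fails with probability tending to zero as $t_0\to\infty$.

Assume these bounds and the event in \eqref{eq:start}. At most $1+(1+4\lambda)t/m$ blocks start in $(t_0,t]$, so
\[
Y(t)-Y(t_0)\leq2\varepsilon m+(3+8\lambda)\varepsilon t.
\]
The jump of $M$ at an opening is the nominal work of the opened batch. Each batch opened in $(t_0,t]$ thus has $w\leq2\varepsilon t$, and $U_t-U_{t_0}\leq\alpha+2c\varepsilon t$. If all times in $[t_0,t)$ are congested, Lemma \ref{lem:balance} and \eqref{eq:R} now give
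\begin{equation}\label{eq:grow}
V_t\geq(\delta-C_1\varepsilon)t-C_2,\qquad C_2=(1+\alpha+2\varepsilon)m+\alpha.
\end{equation}
At a time $t\geq L$ that is not congested, \eqref{eq:V} gives $V_t\leq\rho_c(L+\varepsilon t)$. Such times form a closed set. At the first of them in $[t_0,\infty)$, the two bounds would give $\delta t/2\leq\rho_cL+C_2$, which is false for large $t_0$. With positive probability, therefore, all times from $t_0$ onwards are congested.

If $\Theta$ were almost surely finite, then almost surely infinitely many regenerations would be followed by $L$ time units without arrivals. Since $L>\alpha$, each such period ends at a time that is not congested. Hence the system is transient.

Finally, on the event just constructed, \eqref{eq:V} and \eqref{eq:grow} give $t^{-1}\int_0^ta(\tau,t)\,\dx\tau\geq\delta/(4\rho_c)$ for large $t$. By the strong law for martingales, the number of unopened batches is almost surely
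\[
\lambda t-Q(Z_t)+o(t)=\lambda\int_0^t\tilde K(a(\tau,t))\,\dx\tau+o(t).
\]
By Jensen's inequality this is at least $\lambda\tilde K(\delta/(4\rho_c))\,t-o(t)$.
\end{proof}

\begin{remark}
The critical arrival rate is
\[
\lambda^*=\Big(\E[K]\E[B]+\frac\alpha c\,\E\Big[1-\frac1K\Big]\Big)^{-1}.
\]
It cannot be raised by storing popular items close together, as long as locations remain independent and continuously distributed. Even if $\pi$ is supported on a short arc, a batch that is opened after its first location has been passed keeps its tote for almost a full cycle.
\end{remark}

\begin{remark}
Since $1/K$ is convex in $K$, making the batch size more variable in the convex order can only increase $\lambda^*$. This contrasts with the numerical examples in \cite[Section 5]{E23}, where more variable batches have longer mean sojourn times.
\end{remark}

\section{Large carts}\label{sec:large}
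Assume $\rho<1$, and let $\bar n=\lambda\alpha/(1-\rho)$, the mean number of batches per cycle when $c=\infty$. The condition $\rho_c<1$ then reads
\[
c>\bar n\,\E\Big[\frac{K-1}{K}\Big].
\]
Now let $\pi$ be uniform. When $c=\infty$, a batch is open over the range of $K$ uniform variables, which has mean $(K-1)/(K+1)$. The travelling server thus carries on average only $\bar n\,\E[(K-1)/(K+1)]$ open batches. We consider carts whose size lies between these two values.

\begin{theorem}\label{thm:meta}
Let $\pi$ be uniform, let $\rho<1$, and let the total service time of a batch have a finite exponential moment. Fix $\zeta$ with
\[
\E\Big[\frac{K-1}{K+1}\Big]<\zeta<\E\Big[\frac{K-1}{K}\Big],
\]
and take $c=\lceil\zeta\bar n\rceil$, keeping $\lambda$ and the laws of $K$ and $B$ fixed. There is a $b>0$ such that, for all large $\alpha$, the system is transient, while with probability at least $1-e^{-b\alpha}$ the server skips no customer in the first $e^{b\alpha}$ cycles.
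\end{theorem}
\begin{proof}
For large $\alpha$ we have $\rho_c>1$, so Theorem \ref{thm:main} gives transience. Until a customer is skipped, the system coincides with the one with $c=\infty$. For that system we use the branching construction of \cite{KS,Resing,E23}.

Label a batch by the total distance the server has travelled when it arrives. Its customers are served at independent uniform offsets in $(0,1)$ from its label. The labels of batches arriving during travel form a Poisson process of rate $\lambda\alpha$ on $[0,\infty)$. Each such batch starts a family, in which the children of a batch are the batches arriving during its services. Up to a shift, the families are independent copies of one family, whose law does not depend on $\alpha$.

The number of children has mean $\rho<1$ and a finite exponential moment. Hence the total family size $\Phi$ also has a finite exponential moment. A family starting at $y$ is served within $[y,y+\Phi]$. The labels in generation $n$ have mean density at most $\lambda\alpha\rho^n$, so all labels together have mean density at most $\bar n$.

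Define $d$ by $2d=\zeta-\E[(K-1)/(K+1)]$. Let $H$ count the batches that are open at some moment while the distance travelled is in $[x,x+d]$. The offsets of a batch are independent of its label, so
\[
\E[H]\leq\bar n\Big(\E\Big[\frac{K-1}{K+1}\Big]+d\Big)=(\zeta-d)\bar n.
\]
A family starting at $y$ contributes $H_y\leq\Phi\,\one\{x-\Phi\leq y\leq x+d\}$ to $H$. The exponential formula for Poisson processes, with $e^v-1\leq v+v^2e^v$ for $v\geq0$, gives for small $s>0$
\[
\log\E[e^{sH}]=\lambda\alpha\int_0^\infty\E[e^{sH_y}-1]\,\dx y\leq s\E[H]+\lambda\alpha s^2\,\E[(\Phi+1)\Phi^2e^{s\Phi}].
\]
Fixing $s$ small enough, we obtain $\PP(H\geq c)\leq e^{-3b\alpha}$, with $b>0$ independent of $x$ and $\alpha$. A union bound over $\lceil e^{b\alpha}/d\rceil$ intervals of length $d$ completes the proof.
\end{proof}

As a numerical example, take orders of two uniformly located items, with $\rho=0.8$ and $\lambda\alpha=60$. Then $\bar n=300$, and an unrestricted picker walks with $100$ open orders on average. By Theorem \ref{thm:main}, a cart with $151$ totes gives a stable system, whereas every cart with at most $149$ totes gives a transient one. Theorem \ref{thm:meta} shows that, for large systems of this kind, a long run from the empty state may give no sign of the shortage.

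\end{document}
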